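# The Strong Lottery Ticket Hypothesis for Rotary Attention: Width Linear in the Input Length Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong lottery ticket hypothesis (SLTH) asserts that pruning alone can turn a large random network into an approximation of a given one. Otsuka et al. (2025) proved it for multi-head attention (MHA), with a key dimension that does not depend on the input length $T$. Their proof merges the query and key projections, which rotary position embeddings (RoPE) make impossible. We show that their conclusion also fails under RoPE, and we determine what replaces it. For input dimension $d$, small error $\epsilon$, and failure probability $\delta$, the required key dimension is $T(d+\log(1/\delta))\log(1/\epsilon)$ up to logarithmic factors. The lower bound holds for one fixed target whose heads have dimension two, so it cannot come from parameter counting. For a single head with $d$ and $\delta$ fixed, our bounds match up to a constant factor.

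## 1 Introduction

A *strong lottery ticket* (SLT) is a subnetwork of a randomly initialized *source* network that approximates a *target* network without training (Ramanujan et al. 2020; Malach et al. 2020). For fully-connected networks, logarithmic overparameterization is enough (Pensia et al. 2020).

Otsuka et al. (2025) extended this theory to attention. For $H$ heads and tokens of norm at most $\alpha$, they showed that key dimension $O(d\log(H\alpha d/\epsilon))$ suffices at every input length. They observe that a head depends on its query and key projections only through their product. All hidden coordinates of the source can therefore work together on one matrix.

Many current language models use RoPE (Su et al. 2024), which rotates each pair of hidden coordinates at its own frequency. A wider rotary head has more frequencies, but still only two coordinates at each. This raises a question: *does the length-independent guarantee survive the rotation, and if not, what width is needed?*

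**Theorem 1 (informal).** *For long inputs and small $\epsilon$, a random rotary MHA with key dimension about*
$$T\,\bigl(d+\log(1/\delta)\bigr)\log(1/\epsilon)$$
*can be pruned to approximate a given rotary MHA within $\epsilon$, with probability $1-\delta$. Up to logarithmic factors, this dimension is necessary even for a fixed target with two-dimensional heads.*

The idea is to regard a rotary head as a signal indexed by relative position. A filter of length $T$ can isolate a narrow band of source frequencies next to the target frequency. The pruned weights in that band must then reproduce a rank-one matrix, and we show that this takes nearly $d$ frequencies. Conversely, an entropy argument shows that enough nearby frequencies can imitate the target frequency.

The paper has three contributions.

- We prove the lower bound for every $H\le d/2$ (Theorem 3). For one head, the factor $T$ persists at constant error and for every symmetric i.i.d. initialization (Proposition 4).
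- We prove a nearly matching upper bound for arbitrary rotary targets (Theorem 8).
- We show that the cost comes from the frequency schedule: repeating the target's frequencies removes the dependence on $T$ (Section 3.4).

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\max}$ for the largest modulus of an entry, and $Q^*$ for the conjugate transpose. We put $\operatorname{vol}(Q)=\det(Q^*Q)^{1/2}$. The vectors $e_a$ are the standard basis, and $\mathbf 1$ is the all-ones vector. Positive constants $c,C$ may change between occurrences and depend only on the RoPE base.

## 2 Preliminaries

### 2.1 Strong Lottery Ticket Hypothesis

To *prune* a real matrix is to replace some of its entries by zero. The following lemma builds on Lueker (1998) and Pensia et al. (2020).

**Lemma 2 (Otsuka et al. 2025, Appendix A.1).** *Let $W\in[-1,1]^{d\times d}$, $0<\eta<1$, and $n\ge Cd\log(d^2/\eta)$. Let $A\in\mathbb R^{d\times n}$ and $B\in\mathbb R^{n\times d}$ have independent $U[-1,1]$ entries. With probability at least $1-\eta$, they have prunings $A',B'$ with $\|W-A'B'\|_{\max}\le\eta/d^2$.*

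### 2.2 Rotary Multi-head Attention Mechanisms

Fix a base $e^\rho>1$; the usual choice is $10^4$. A rotary head of key dimension $n=2m$ has frequencies
$$\theta_f=e^{-\rho f/m},\qquad 0\le f<m.$$
Pair the columns of its projections $W_Q,W_K\in\mathbb R^{d\times n}$ as real and imaginary parts of vectors $q_f,k_f\in\mathbb C^d$. The *kernel* of the head at lag $t$ is
$$W(t)=\frac1{\sqrt n}\operatorname{Re}\sum_{f<m}e^{\mathrm it\theta_f}q_fk_f^*.$$
Write $V=(W_VW_O)^\top\in\mathbb R^{d\times d}$ for the merged value and output projections. On tokens $x_1,\dots,x_T$, the output at position $i$ is
$$\sum_{h=1}^H\sum_jp_{ij}^{(h)}V^{(h)}x_j,\qquad p_{ij}^{(h)}\propto\exp\bigl(x_i^\top W^{(h)}(i-j)x_j\bigr).$$
Here $j$ ranges over the positions allowed by the attention mask, and $\sum_jp^{(h)}_{ij}=1$. Setting every frequency to zero gives the model of Otsuka et al.

## 3 Strong Lottery Ticket Hypothesis for Rotary Attention

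This section states the results and outlines the arguments. Appendix A contains the complete proofs.

### 3.1 Setups

We use the assumptions of Otsuka et al., with input and output dimension $d\ge2$. The target and source both have $H$ heads, and we give them the same RoPE base. Subscripts $\mathrm T$ and $\mathrm S$ distinguish them.

The target has key and value dimensions $d_K,d_V$, and its projections have norm at most one. The source has dimensions $n_K=2m$ and $n_V$, and independent weights. Its query and key weights have law $U[-n_K^{1/4},n_K^{1/4}]$, and its other weights have law $U[-1,1]$. After absorbing the scaling, a pruned source kernel is
$$W_{\mathrm S}(t)=\operatorname{Re}\sum_{f<m}e^{\mathrm it\theta_f}q_fk_f^*,$$
where the real and imaginary parts of $q_f,k_f$ have pruned $U[-1,1]$ entries.

Fix $\alpha\ge\sqrt d$ and $0<\epsilon,\delta\le1/2$. An *$\epsilon$-ticket* is a pruning whose output is within $\epsilon$ of the target's at every position, for every length-$T$ input with $\|x_j\|\le\alpha$.

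The upper bound allows any attention mask. The lower bounds assume that the last token attends to all tokens, as it does in causal and in full attention.

### 3.2 The Nonexistence of SLTs Within a Narrow Rotary MHA

We first define the hard target. Let $v=\mathbf 1/\sqrt d$, and let $v'$ be a unit vector orthogonal to $v$. For $H\le d/2$, choose orthonormal vectors $u_1,\dots,u_H$ such that every unit vector in their span has at least $c_0d$ coordinates of modulus at least $1/d$. Here $c_0>0$ is an absolute constant. For $H=1$, take $u_1=v$; Appendix A.1 supplies the other cases.

Head $h$ has $W_Q=[u_h,0]$, $W_K=[v,0]$, $W_V=[v',v]$, and $W_O=[e_h,e_{H+h}]^\top$. Thus $d_K=d_V=2$, and
$$W_{\mathrm T}^{(h)}(t)=\frac{\cos t}{\sqrt2}\,u_hv^\top,\qquad V_{\mathrm T}^{(h)}y=(v'^\top y)e_h+(v^\top y)e_{H+h}.\tag{1}$$
Every source contains the frequency $\theta_0=1$. Hence any source with $n_K,n_V\ge2$ could represent this target exactly if its weights were trainable.

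**Theorem 3.** *Let $d\ge C$ and $1\le H\le d/2$. Put*
$$D=d+\log(1/\delta),\qquad \Gamma=\begin{cases}D&\text{if }H=1,\\ DTn_V&\text{if }H>1.\end{cases}$$
*Suppose $e^{-T}\le\epsilon\le\Gamma^{-C}$. If the source contains an $\epsilon$-ticket for (1) with probability at least $1-\delta$, then*
$$n_K\ge c\,\frac{T\,D\log(1/\epsilon)}{\log^4\Gamma}.$$

The factor $T$ requires neither high accuracy nor the particular initialization scale.

**Proposition 4.** *Let $H=1$, and let the query and key weights be i.i.d. from any symmetric distribution. If $n_K\le cT$, then with probability at least $1-2^{2-d}$ the source contains no $c$-ticket for (1), whatever its value and output weights.*

Theorem 3 rests on three lemmas. The first passes from the outputs of the whole MHA to the kernel of one head.

**Lemma 5.** *Take parameters as in Theorem 3, with $n_K\le T^2D$. The first head of any $\epsilon$-ticket for (1) satisfies*
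$$\max_{a,b}\ \frac1T\sum_{t=1}^{T-1}\bigl|W_{\mathrm S}(t)_{ab}-w_a\cos t\bigr|\le\epsilon^{1/4}$$
*for some $w\in\mathbb R^d$ with at least $c_0d$ coordinates of modulus at least $\Gamma^{-4}$.*

Next we isolate the frequencies near $1$. An ordinary filter of length $T$ has resolution about $1/T$. However, the source has no frequencies above $1$, so our filter may be very large there. This improves the resolution by a factor of about $\log(1/\epsilon)$.

**Lemma 6.** *Let $1\le L\le T$, and let $s$ be an integer with $1\le s\le T/8$. There is a nonnegative trigonometric polynomial $\psi$ of degree at most $T/4$, with coefficients of modulus at most $8e^{L/4}/T$, such that*
$$\psi(0)=1,\qquad \psi(-u)\le\min\left\{1,\ \Bigl(\frac{1024s^2}{TLu}\Bigr)^s\right\}\quad(0<u\le2).$$

Finally, we limit the cancellation that pruning can produce among the isolated frequencies. Pruning can make columns linearly dependent, for example by keeping only one row. The next lemma shows that all severe degeneracy disappears once a few rows are deleted.

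**Lemma 7.** *Let $d\ge4$, $N\le d$, and $\kappa=3(\lfloor\log_2d\rfloor+1)$. Let $A\in\mathbb R^{d\times N}$ have independent $U[-1,1]$ entries. With probability at least $1-1/d$, every pruning of $A$ has the following property. After deleting at most $\kappa N$ suitable rows, the remaining matrix $Q$ satisfies*
$$\operatorname{vol}(Q_F)\ge d^{-7|F|}$$
*for every set $F$ of its nonzero columns, where $Q_F$ consists of those columns.*

**Proof Sketch of Theorem 3:** Filtering the estimate of Lemma 5 isolates bands of
$$J\approx \frac{n_K\log^2\Gamma}{T\log(1/\epsilon)}$$
frequencies. A weighted sum of their matrices $q_fk_f^*$ must be close to a multiple of $w\mathbf 1^\top$. One term cannot achieve this, because its key weights would have to nearly coincide. By Lemma 7, several terms cannot have numerical rank one unless $J\gtrsim d/\log^2d$.

Also, with probability $\Gamma^{-O(J)}$, all key weights for one input coordinate are tiny throughout the first band. This forces $J\gtrsim\log(1/\delta)/\log\Gamma$.

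### 3.3 The Existence of SLTs Within a Wide Rotary MHA

**Theorem 8.** *Fix any target as in Section 3.1, and put*
$$G=d\log d+\log(Hd_K/\delta),\qquad L=\log(H\alpha d_KG/\epsilon).$$
*Suppose that $n_K$ is a multiple of $d_K$ and that*
$$n_K\ge C\,(T+d_KL)\,G\,L,\qquad n_V\ge Cd\log\frac{H\alpha d}{\epsilon\delta}.$$
*Then the source contains an $\epsilon$-ticket with probability at least $1-\delta$.*

Divisibility ensures that every target frequency is a source frequency. To imitate it with its neighbors, we must match many moments at once. We must also work from one side, since $\theta_0$ has no neighbor above it. The following lemma does both. We use the convention $0^0=1$.

**Lemma 9.** *Let $z_0,z_1,\dots$ be i.i.d. symmetric variables in $[-1,1]$, nonzero with probability $p>0$. Let $N,r\ge1$ be integers and $0<\eta<1$. Conditional on $z_0\ne0$, with probability at least*
$$1-\frac{r\log_2(2^{r+1}N/\eta)}{pN}$$
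*there is a set $S\subseteq\{1,\dots,N-1\}$ such that*
$$\Bigl|z_0\,0^j+\sum_{f\in S}z_f(f/N)^j\Bigr|\le\eta\qquad(0\le j<r).$$

**Proof Sketch of Theorem 8:** On a frequency band of width $O(L/T)$, the functions $e^{\mathrm it\theta}$ with $|t|<T$ are well approximated by polynomials of degree $O(L)$. By Lemma 9, a group of $O(L^2)$ frequencies in the band can therefore imitate one coefficient with constant probability. One group can attempt a whole row of coefficients, and $O(G)$ groups complete all rows. The band contains the required $O(GL^2)$ frequencies once $n_K\gtrsim TGL$.

### 3.4 Consequences for the Source Width

In the range of Theorem 3, with $\alpha\le1/\epsilon$, we have $G=O(D\log d)$ and $L=O(\log(1/\epsilon))=O(T)$. The two theorems then give the following.

**Corollary 10.** *Take parameters as in Theorem 3, with $\alpha\le1/\epsilon$ and $n_V$ satisfying Theorem 8. The least key dimension $n_K^\star$ that gives an $\epsilon$-ticket for (1) with probability at least $1-\delta$ satisfies*
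$$\frac{c}{\log^4\Gamma}\le\frac{n_K^\star}{T\,(d+\log(1/\delta))\log(1/\epsilon)}\le C\log d.$$

For one head and fixed $d,\delta$, this is $n_K^\star=\Theta(T\log(1/\epsilon))$. Otsuka et al. take $\delta=\epsilon$. With that convention and fixed $d$, one rotary head needs width $T\log^2(1/\epsilon)$, up to powers of $\log\log(1/\epsilon)$.

A different frequency schedule avoids this cost. Suppose the source repeats each target frequency $Cd\log(H\alpha d\,d_K/(\epsilon\delta))$ times. Keep only real query parts, and keep only real key parts in half of the copies and only imaginary key parts in the rest. Lemma 2 then approximates the real and imaginary parts of each coefficient matrix. The error analysis in Step 4 of Appendix A.6 yields a ticket with
$$n_K=O\Bigl(d_K\,d\log\frac{H\alpha d\,d_K}{\epsilon\delta}\Bigr)$$
at every input length.

## 4 Related Work

**Strong Lottery Tickets:** The closest work is Otsuka et al. (2025). We use their setting, their treatment of values, and their method of bounding softmax errors. Assigning each hidden coordinate to one input coordinate follows Malach et al. (2020) and Pensia et al. (2020).

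The lower bounds of Pensia et al., Ferbach et al. (2023), and Natale et al. (2024) compare the number of masks with the number of distinguishable targets. Two-dimensional heads have only $O(d)$ parameters each, so that method yields only a logarithmic width bound here. Ferré et al. (2026) prove lower bounds for the more restrictive operation of removing whole neurons. We know of no earlier width bounds for SLTs under RoPE.

**Rotary Position Embeddings:** Barbero et al. (2024) found that trained positional heads rely on the highest frequencies, which is where our hard target lies. Tran et al. (2026) study exact functional equivalence of attention layers, including rotary ones. Lemma 5 is a quantitative identification result for one target.

**Polynomials with Restricted Coefficients:** Borwein and Erdélyi (1997) showed that the infimum of the sup norms of nonzero $\{-1,0,1\}$-polynomials on a short arc of length $a$ is $\exp(-\Theta(1/a))$. This is the scalar precedent for our factor $T\log(1/\epsilon)$. Related results are due to Borwein, Erdélyi, and Kós (1999) and, in one-bit quantization, Güntürk (2003).

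Lemma 9 adds an entropy and stationarity step to the pigeonhole method used for such polynomials. That step produces a zero-one selection that cancels a prescribed term. Lemma 6 adapts the Chebyshev window of Dolph (1946), and Proposition 4 uses an argument in the style of Ingham (1936).

## 5 Conclusion

The length-independent SLTH for attention does not extend to the standard rotary schedule. The necessary and sufficient key dimension is essentially linear in $T$, even for two-dimensional target heads.

Our existence proof gives no efficient search algorithm, and we have not optimized the constants. It remains open to remove the logarithmic gap, and to determine how much it helps to give the source more heads than the target.

## References

- Barbero, F.; Vitvitskyi, A.; Perivolaropoulos, C.; Pascanu, R.; Veličković, P. 2024. Round and round we go! What makes rotary positional encodings useful? arXiv:2410.06205.
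- Borwein, P.; Erdélyi, T. 1997. Littlewood-type problems on subarcs of the unit circle. *Indiana Univ. Math. J.* 46.
- Borwein, P.; Erdélyi, T.; Kós, G. 1999. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.* 79.
- Dolph, C. L. 1946. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE* 34.
- Ferbach, D.; Tsirigotis, C.; Gidel, G.; Bose, J. 2023. A general framework for proving the equivariant strong lottery ticket hypothesis. *ICLR*.
- Ferré, D.; Giroire, F.; Mallmann-Trenn, F.; Natale, E. 2026. Structured vs. unstructured pruning: An exponential gap. arXiv:2603.02234.
- Güntürk, C. S. 2003. One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.* 56.
- Ingham, A. E. 1936. Some trigonometrical inequalities with applications to the theory of series. *Math. Z.* 41.
- Kashin, B. S. 1977. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41.
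- Lueker, G. S. 1998. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms* 12.
- Malach, E.; Yehudai, G.; Shalev-Shwartz, S.; Shamir, O. 2020. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*.
- Natale, E.; Ferré, D.; Giambartolomei, G.; Giroire, F.; Mallmann-Trenn, F. 2024. On the sparsity of the strong lottery ticket hypothesis. *NeurIPS*.
- Otsuka, H.; Chijiwa, D.; Okoshi, Y.; Fujiki, D.; Takeuchi, S.; Motomura, M. 2025. The strong lottery ticket hypothesis for multi-head attention mechanisms. arXiv:2511.04217.
- Pensia, A.; Rajput, S.; Nagle, A.; Vishwakarma, H.; Papailiopoulos, D. 2020. Optimal lottery tickets via subset sum: Logarithmic over-parameterization is sufficient. *NeurIPS*.
- Ramanujan, V.; Wortsman, M.; Kembhavi, A.; Farhadi, A.; Rastegari, M. 2020. What's hidden in a randomly weighted neural network? *CVPR*.
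- Su, J.; et al. 2024. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing* 568.
- Tran, V.-H.; et al. 2026. Functional equivalence in attention: A comprehensive study with applications to linear mode connectivity. arXiv:2606.17830.

## A Proofs of Main Theorems

Sections A.1–A.4 prove the lower bounds, and Sections A.5–A.6 prove the upper bound.

### A.1 Recovering a Kernel from the Outputs

Kashin (1977) proved that $\mathbb R^d$ has a subspace of dimension $\lfloor d/2\rfloor$ on which $\|u\|_1\ge c_*\sqrt d\,\|u\|$, for an absolute constant $c_*>0$. For a unit vector in this subspace, coordinates of modulus below $c_*/(2\sqrt d)$ contribute at most $c_*\sqrt d/2$ to $\|u\|_1$. By Cauchy–Schwarz, there are at least $c_*^2d/4$ other coordinates. For large $d$, this gives the vectors $u_h$ in (1), with $c_0=c_*^2/4$.

*Proof of Lemma 5.*

**Case 1: One Head.** For arbitrary source weights, $T\ge8$, and $\epsilon\le1/8$, we show that an $\epsilon$-ticket satisfies
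$$\frac1T\sum_{t=1}^{T-1}\Bigl|d\,W_{\mathrm S}(t)_{ab}-\frac{\cos t}{\sqrt2}\Bigr|\le C\epsilon\qquad\text{for all }a,b.\tag{2}$$
This implies the lemma with $w=\mathbf 1/(\sqrt2\,d)$.

Constant input sequences give $\|(V_{\mathrm S}-V_{\mathrm T})x\|\le\epsilon$ whenever $\|x\|\le\alpha$. For either model, let $\bar x$ be the attention-weighted average of the tokens at the last position, and put $\mu=v^\top\bar x$. Comparing second output coordinates gives $|\mu_{\mathrm S}-\mu_{\mathrm T}|\le2\epsilon$.

Take $I\subseteq\{1,\dots,T-1\}$ with $|I|\le T/8$, and a sign $\sigma$. Place $\sqrt d\,e_a$ last, place $\sigma\sqrt d\,e_b$ at the lags in $I$, and place zero elsewhere. Then
$$\mu=\frac{z+\sigma Y}{z+Y+M},$$
where
$$z=e^{dW(0)_{aa}},\qquad Y=\sum_{t\in I}e^{\sigma dW(t)_{ab}},\qquad M=T-1-|I|.$$
The target logits lie in $[-1,1]$, so $z_{\mathrm T}+Y_{\mathrm T}\le eT/4\le M$. Hence $|\mu_{\mathrm T}|\le1/2$ and $|\mu_{\mathrm S}|\le3/4$.

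For $I=\varnothing$ we have $z=(T-1)\mu/(1-\mu)$. Thus $z_{\mathrm S},z_{\mathrm T}\le3T$ and $|z_{\mathrm S}-z_{\mathrm T}|\le CT\epsilon$. For general $I$, the identity
$$Y=\frac{\mu(z+M)-z}{\sigma-\mu}$$
now gives $|Y_{\mathrm S}-Y_{\mathrm T}|\le CT\epsilon$.

Partition the lags into $O(1)$ such sets $I$, on each of which $W_{\mathrm S}(t)_{ab}-W_{\mathrm T}(t)_{ab}$ has one sign. Choose $\sigma$ to be that sign. Since $e^x-e^y\ge(x-y)/e$ for $x\ge y\ge-1$, summing over the sets proves (2).

**Case 2: Several Heads.** Every source kernel has norm at most $n_Kd\le\Gamma^2$, and every source value matrix has norm at most $n_Vd\le\Gamma$. Write $X\approx Y$ when $\|X-Y\|\le\Gamma^{O(1)}\sqrt\epsilon$, with an absolute exponent. We use this relation a bounded number of times, and choose the constant in $\epsilon\le\Gamma^{-C}$ afterwards.

For $\|x\|,\|y\|\le1$, place $\sqrt\epsilon\,x$ last, place $y$ at lag $t\ge1$, and place zero elsewhere. Taylor expansion of the softmax shows that the last output of either model is
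$$\frac1T\sum_hV^{(h)}(y+\sqrt\epsilon\,x)+\sqrt\epsilon\,\frac{T-1}{T^2}\sum_h\bigl(x^\top W^{(h)}(t)y\bigr)V^{(h)}y+O(\Gamma^{O(1)}\epsilon).$$
Constant sequences show that the first terms of the two models differ by at most $\epsilon$. Therefore
$$\sum_h\bigl(V_{\mathrm S}^{(h)}y\bigr)\bigl(W_{\mathrm S}^{(h)}(t)y\bigr)^\top\approx\sum_h\bigl(V_{\mathrm T}^{(h)}y\bigr)\bigl(W_{\mathrm T}^{(h)}(t)y\bigr)^\top.$$
By homogeneity, this also holds for $\|y\|\le2$.

Let $A_1(y)$ and $A_2(y)$ be the first and second blocks of $H$ rows of $[V_{\mathrm S}^{(1)}y,\dots,V_{\mathrm S}^{(H)}y]$. Let $B_t(y)\in\mathbb R^{H\times d}$ have rows $(W_{\mathrm S}^{(h)}(t)y)^\top$. All three are linear in $y$. With $U=[u_1,\dots,u_H]$ and $\tau_t=\cos t/\sqrt2$, we obtain
$$A_1(y)B_t(y)\approx\tau_t(v'^\top y)(v^\top y)U^\top,\qquad A_2(y)B_t(y)\approx\tau_t(v^\top y)^2U^\top.\tag{3}$$

Suppose $v'^\top y=0$, $v^\top y=1$, and $\|y\|\le2$. The second relation gives $A_2(y)B_1(y)U\approx\tau_1I_H$. So the square matrix $B_1(y)U$ has an inverse of norm at most $\Gamma^{O(1)}$, and the first relation gives $A_1(y)\approx0$. Every unit vector orthogonal to $v'$ is a combination of two such vectors with bounded coefficients. Consequently, for all $\|y\|\le2$,
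$$A_1(y)\approx(v'^\top y)A,\qquad A:=A_1(v').$$

Substituting into (3) gives
$$A\,B_t(y)\approx\tau_t(v^\top y)U^\top$$
when $v'^\top y=1$ and $\|y\|\le2$. Both sides are linear in $y$, so the relation extends to all unit vectors. Taking $y=v$ and $t=1$ shows that $\|A^{-1}\|\le\Gamma^{O(1)}$.

Let $z^\top$ be the first row of $A^{-1}$. Then $W_{\mathrm S}^{(1)}(t)\approx\tau_t(Uz)v^\top$, and $\|z\|\ge1/\|A\|\ge\Gamma^{-2}$. The vector $w=Uz/\sqrt{2d}$ has at least $c_0d$ coordinates of modulus at least $\Gamma^{-4}$. Finally, $\Gamma^{O(1)}\sqrt\epsilon\le\epsilon^{1/4}$. ∎

### A.2 Frequency Filters

Put $c_\rho=\min(1,\rho)e^{-\rho}$. The points $\pm\theta_f$ lie in $[-1,1]$ and are at least $c_\rho/m$ apart. Moreover, $\theta_f\ge c_\rho$.

Let $T\ge8$ and $t_0=\lceil T/2\rceil$. For a finite sum $E(t)=\sum_\vartheta\beta_\vartheta e^{\mathrm it\vartheta}$ and a filter $\Phi(\theta)=\sum_{|t|\le T/4}\hat\Phi_te^{\mathrm it\theta}$, we have
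$$\Bigl|\sum_\vartheta\beta_\vartheta e^{\mathrm it_0\vartheta}\Phi(\vartheta)\Bigr|=\Bigl|\sum_t\hat\Phi_tE(t_0+t)\Bigr|\le\max_t|\hat\Phi_t|\sum_{t=1}^{T-1}|E(t)|.\tag{4}$$

We use the normalized Fejér kernel
$$\mathcal K(u)=\Bigl|\frac1M\sum_{j=0}^{M-1}e^{\mathrm iju}\Bigr|^2,\qquad M=\lceil T/8\rceil.$$
It has degree $M-1$ and mean $1/M$, so its coefficients are at most $1/M$ in modulus. Also, $\mathcal K(0)=1$ and $\mathcal K(u)\le\min\{1,\pi^2/(Mu)^2\}$ for $|u|\le\pi$.

*Proof of Proposition 4.* Suppose an $\epsilon$-ticket exists. Since $2\le n_K\le cT$, we may assume $T\ge8$. Fix $a,b$, and expand $E(t)=dW_{\mathrm S}(t)_{ab}-\cos t/\sqrt2$ in the frequencies $\pm\theta_f$. Let $\vartheta_*$ maximize $|\beta_\vartheta|$.

For small $c$, the spacing of the frequencies gives
$$\sum_{\vartheta\ne\vartheta_*}\mathcal K(\vartheta-\vartheta_*)\le Cm^2/T^2\le1/2.$$
Apply (2) and (4) with $\Phi(\theta)=\mathcal K(\theta-\vartheta_*)$. They give $|\beta_{\vartheta_*}|\le C\epsilon$. In particular, the coefficient at frequency $1$ satisfies
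$$\bigl|d\,q_{0,a}\overline{k_{0,b}}-1/\sqrt2\bigr|\le C\epsilon\qquad\text{for all }a,b.$$

If $\epsilon$ is a small enough constant, then $|k_{0,b}-k_{0,1}|<|k_{0,1}|/2$ for every $b$. Either the real or the imaginary part of $k_0$ therefore has the same strict sign in all $d$ coordinates. The corresponding unpruned column has that property too. By symmetry, this event has probability at most $4\cdot2^{-d}$. ∎

*Proof of Lemma 6.* Put $\gamma=L/(2T)\le1/2$ and $r=\lceil T/(8s)\rceil$. Let $\mathcal U$ be the Chebyshev polynomial defined by $\mathcal U(\cos\varphi)=\sin(r\varphi)/\sin\varphi$. Set
$$x(u)=\frac{\cos((u-\gamma)/2)}{\cos(\gamma/2)},\qquad\psi(u)=\mathcal K(u)\Bigl(\frac{\mathcal U(x(u))}{r}\Bigr)^{2s}.$$
The polynomial $\mathcal U(x)^2$ has degree $r-1$ in $x^2$, and $x(u)^2$ is a trigonometric polynomial of degree one. Thus $\psi\ge0$ has degree at most $M-1+s(r-1)\le T/4$. Since $\mathcal U(1)=r$, we have $\psi(0)=1$.

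For every $u$, we have $|x(u)|\le1/\cos(\gamma/2)\le\cosh\gamma$, and hence $|\mathcal U(x(u))|\le re^{r\gamma}$. As $2sr\gamma\le L/4$, the mean of $\psi$ is at most $8e^{L/4}/T$. This bounds every coefficient.

For $0<u\le2$,
$$1-x(-u)^2=\frac{\cos\gamma-\cos(u+\gamma)}{1+\cos\gamma}\ge\sin(\gamma+u/2)\sin(u/2)\ge\frac{\gamma u}8.$$
The remaining claim follows from $|\mathcal U(x)|\le\min\{r,(1-x^2)^{-1/2}\}$ on $(-1,1)$. ∎

### A.3 Volumes of Pruned Random Matrices

*Proof of Lemma 7.*

**Step 1: Deleting Rows.** Fix a pruning. Whenever a set $F$ of nonzero columns is supported on fewer than $\kappa|F|$ rows, delete those rows. The columns in $F$ become zero, so at most $\kappa N$ rows are deleted in total.

In the final matrix $Q$, every set $F$ of nonzero columns meets at least $\kappa|F|$ rows. By Hall's theorem, some $|F|\times|F|$ minor of $Q_F$ is a nonzero polynomial in the entries of $A$. There are finitely many such polynomials, and almost surely none vanishes. We may therefore assume that every $Q_F$ has full column rank.

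**Step 2: A Minimal Violation.** Suppose $F$ is inclusion-minimal with $\operatorname{vol}(Q_F)<d^{-7|F|}$. Put $\Sigma=Q_F^\top Q_F$. For nonempty $S\subseteq F$, Jacobi's identity and minimality give
$$\det\bigl((\Sigma^{-1})_{S,S}\bigr)=\frac{\det\Sigma_{F\setminus S,\,F\setminus S}}{\det\Sigma}>d^{14|S|}.$$
Hence the ellipsoid $\mathcal E=\{\xi:\xi^\top\Sigma^{-1}\xi\le d\}$ meets the coordinate subspace $\mathbb R^S$ in a set of $|S|$-dimensional volume at most
$$(2\sqrt d)^{|S|}d^{-7|S|}\le d^{-6|S|}.$$

Group the nonzero rows of $Q_F$ by support size, using the ranges $[2^i,2^{i+1})$. One group has at least $3|F|$ rows. From it, choose a basis of its span with maximum volume. The basis has at most $|F|$ rows, so the other rows of the group contain at least as many nonzero entries as the basis does.

By Cramer's rule, each of those other rows is a combination of the basis rows with coefficients in $[-1,1]$. Every such combination equals $Q_F^\top z$ for some $z$ with $\|z\|^2\le d$. It lies in $\mathcal E$, because $Q_F\Sigma^{-1}Q_F^\top$ is an orthogonal projection.

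**Step 3: Counting Witnesses.** For a set $\mathcal B$ of cells of $A$, set all entries outside $\mathcal B$ to zero. Let $Z(\mathcal B)\subseteq\mathbb R^N$ be the set of combinations of the resulting rows with coefficients in $[-1,1]$.

By Step 2, any violation produces cell sets $\mathcal B,\mathcal R$ lying in disjoint sets of rows, with $|\mathcal B|\le|\mathcal R|=:s$ and $s\ge1$. For each row $a$ that meets $\mathcal R$, in a column set $S_a$, they satisfy:

- the vector $A_{a,S_a}$ lies in $Z(\mathcal B)\cap\mathbb R^{S_a}$;
- this section has $|S_a|$-dimensional volume at most $d^{-6|S_a|}$.

For a fixed pair, condition on the entries in $\mathcal B$. The entries in $\mathcal R$ remain independent with density at most one, so the event has probability at most $d^{-6s}$. There are at most $d^{2s}(d^2+1)^s\le(2d^4)^s$ pairs for each $s$. The total probability is at most $\sum_{s\ge1}(2/d^2)^s\le1/d$. ∎

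### A.4 SLT Nonexistence Within Rotary Attention Mechanisms

*Proof of Theorem 3.* Since $\log(1/\epsilon)\le T$, we may assume $n_K\le T^2D$. Set
$$L=\tfrac14\log(1/\epsilon),\quad\eta=\Gamma^{-200},\quad s=\lceil204\log\Gamma\rceil,\quad J=\Bigl\lceil\frac{3000\,s^2m}{c_\rho TL}\Bigr\rceil.$$
Taking the constant in the hypothesis large ensures $s\le T/8$ and $J\le m$. It suffices to prove
$$J\ge\frac{cd}{\log^2d}\qquad\text{and}\qquad J\ge\frac{\log(1/\delta)}{12\log\Gamma}.\tag{5}$$
Indeed, for large $d$ these imply $J\ge2$ and $J\ge cD/\log^2\Gamma$. Removing the ceiling then costs at most a factor of two, and the theorem follows.

If $J>\Gamma$, then (5) is immediate, so assume $J\le\Gamma$. All weights below belong to the first source head, and frequency indices are restricted to $0,\dots,m-1$.

**Step 1: Isolating a Band.** For an integer $0\le R<d$, take $\psi$ from Lemma 6 and put
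$$\Phi(\theta)=\sum_{g\le R}\psi(\theta-\theta_g).$$
Then $\Phi(\theta_f)\ge1$ for $f\le R$.

If $j\ge J$ and $c_\rho j/m\le u\le2$, Lemma 6 gives $\psi(-u)\le e^{-s}(J/j)^2$. Use this with $j=f-R$ for positive frequencies and with $j=m$ for negative ones. We obtain
$$\sum_{f\ge R+J}\Phi(\theta_f)+\sum_f\Phi(-\theta_f)\le3dJe^{-s}\le\eta/4.$$

Apply (4) to each entry in Lemma 5. The right side is at most $8de^{-3L/4}\le\eta/4$. Since entries of $q_fk_f^*$ have modulus at most two, every ticket satisfies
$$\Bigl\|\sum_{f<R+J}\gamma_f\,q_fk_f^*-\lambda\,w\mathbf 1^\top\Bigr\|_{\max}\le\eta,\tag{6}$$
where
$$\gamma_f=e^{\mathrm it_0\theta_f}\Phi(\theta_f),\qquad \lambda=e^{\mathrm it_0}\Phi(1)+e^{-\mathrm it_0}\Phi(-1).$$
Here $|\lambda|\ge1/2$, and $|\gamma_f|\ge1$ for $f\le R$. When $R=0$, we also have $|\gamma_f|\le1$ for all $f$.

**Step 2: Dependence on the Failure Probability.** With probability $\Gamma^{-12J}$, the real and imaginary parts of the unpruned $k_{f,1}$ have modulus at most $\Gamma^{-6}$ for all $f<J$.

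On this event, for $R=0$, the first column of the sum in (6) has entries of modulus at most $2\Gamma^{-5}$. But some $|\lambda w_a|$ is at least $\Gamma^{-4}/2$, so no ticket exists. Thus $\delta\ge\Gamma^{-12J}$, which is the second inequality in (5).

**Step 3: At Least Two Frequencies Are Used.** Suppose, for a contradiction, that $J\le c_1d/\log^2d$ for a small constant $c_1$. Put $\ell=\lceil\log_2d\rceil$. The frequencies $f\le(\ell+1)J$ occupy $N\le2(\ell+2)J$ real columns. Choose $c_1$ so that $\kappa N\le c_0d/2$.

With probability at least $1-3/d$, both of the following hold:

- the conclusion of Lemma 7 holds for these query columns and for these key columns;
- no weight in these key columns is within $d^{-6}$ of zero or of another such weight.

The second condition fails with probability at most $d^4d^{-6}$, by a union bound. Since $\delta\le1/2$, some outcome satisfies both conditions and has a ticket. Fix this outcome and ticket.

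Let $I_Q,I_K$ be the rows retained by Lemma 7. From now on, restrict $q_f$ to $I_Q$, $k_f$ to $I_K$, and (6) to $I_Q\times I_K$. Call $f$ *active* if both restricted vectors are nonzero. Let $\nu_j$ count the active $f\le jJ$.

We claim that $\nu_1\ge2$. Choose $a\in I_Q$ with $|w_a|\ge\Gamma^{-4}$. If $\nu_1\le1$, then (6) with $R=0$ gives an index $f<J$ and a scalar $z$ such that
$$|z\,\overline{k_{f,b}}-\lambda w_a|\le\eta\qquad(b\in I_K).$$
This forces $|z|\ge\Gamma^{-5}$ and $k_{f,b}\ne0$ for all $b\in I_K$. For distinct $b,b'\in I_K$, it also gives
$$|k_{f,b}-k_{f,b'}|\le2\Gamma^5\eta\le d^{-6}.$$
A nonzero real or imaginary part of $k_{f,b}$ is then within $d^{-6}$ of zero or of another weight. This was excluded, so the claim holds.

**Step 4: Comparing Volumes.** Since $\nu_1\ge2$ and $\nu_{\ell+1}\le d$, some $1\le j\le\ell$ has $\nu_{j+1}\le2\nu_j$. Write $\nu=\nu_j$, and use (6) with $R=jJ$.

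Let $F$ consist of the active $f<R+J$ with $|\gamma_f|\ge\eta$. Put
$$r=|F|\in[\nu,2\nu],\qquad\gamma_{\max}=\max_{f\in F}|\gamma_f|,\qquad X=\sum_{f\in F}\gamma_fq_fk_f^*.$$
By (6), $X$ is entrywise within $3d\eta$ of a rank-one matrix. Its singular values therefore satisfy $\sigma_2(X)\le d^3\eta$. Also, $\sigma_1(X)\le d^3\gamma_{\max}$. Hence
$$\prod_{i\le r}\sigma_i(X)\le d^{3r}\gamma_{\max}\,\eta^{r-1}.\tag{7}$$

Let $q_F,k_F$ be the matrices with columns $q_f,k_f$ for $f\in F$. Write $q_F=\widetilde QE$, where $\widetilde Q$ lists the nonzero real and imaginary parts of these columns. Then $\widetilde Q$ has between $r$ and $2r$ columns, and $E$ has orthogonal columns of norm at least one.

By interlacing, $\operatorname{vol}(q_F)$ is at least the product of the $r$ smallest singular values of $\widetilde Q$. Lemma 7 and $\|\widetilde Q\|\le d$ give $\operatorname{vol}(q_F)\ge d^{-15r}$. The same holds for $k_F$. At least $\nu$ of the coefficients $\gamma_f$ have modulus at least one, so
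$$\prod_{i\le r}\sigma_i(X)=\operatorname{vol}(q_F)\operatorname{vol}(k_F)\prod_{f\in F}|\gamma_f|\ge d^{-30r}\gamma_{\max}\,\eta^{r-\nu}.\tag{8}$$

Together, (7) and (8) give $\eta^{\nu-1}\ge d^{-33r}$. Since $r\le2\nu\le4(\nu-1)$, we get $\eta\ge d^{-132}$. This contradicts $\eta=\Gamma^{-200}$ and proves the first inequality in (5). ∎

### A.5 One-Sided Moment Matching

*Proof of Lemma 9.* Condition on $|z_0|,\dots,|z_{N-1}|$, and let $M$ be the number of nonzero terms. Their signs are independent and uniform.

Partition $\mathbb R^r$ into cubes of side $2^{-r}\eta$, and let $Y$ be the cube containing
$$\frac12\sum_{f<N}z_f\bigl((f/N)^j\bigr)_{0\le j<r}.$$
The variable $Y$ takes at most $K=(2^{r+1}N/\eta)^r$ values.

Call an index $f$ with $z_f\neq0$ *free* if both of its signs are compatible with $Y$ and the signs at earlier indices. The chain rule for entropy, measured in bits, gives
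$$M-\log_2K\le\mathsf H(\text{signs}\mid Y)\le\mathbb E[\text{number of free indices}].$$
So the expected number of indices with $z_f\ne0$ that are not free is at most $\log_2K$. This remains true after averaging over the magnitudes.

If $f$ is free, another sign vector has the same $Y$ and first differs from the actual one at $f$. Let $S'$ be the set where they differ. Then $\min S'=f$, and
$$\Bigl|\sum_{g\in S'}z_g(g/N)^j\Bigr|\le2^{-r}\eta\qquad(0\le j<r).$$
The binomial theorem gives
$$\Bigl|\sum_{g\in S'}z_g\bigl((g-f)/N\bigr)^j\Bigr|\le\eta\qquad(0\le j<r).$$
Thus the shifted sequence $(z_{f+g})_{g\ge0}$ has the property in the lemma.

All shifts have the same law. Summing over $f<N$ therefore gives $Np\Pr[\text{failure}\mid z_0\ne0]\le\log_2K$. ∎

### A.6 SLT Existence Within Rotary Attention Mechanisms

*Proof of Theorem 8.* Set
$$P=\lceil2d\log_2(10d)+2\log_2(Hd_K/\delta)\rceil,\qquad r=\lceil C_1L\rceil,\qquad N=3200Pr^2.$$
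Since $P=O(G)$, a large constant $C_1$ ensures $N\le e^{r/4}$. The hypothesis on $n_K$ then ensures
$$N\le n_K/d_K,\qquad e\rho N/m\le1,\qquad 2e\rho TN/m\le r/2.\tag{9}$$

**Step 1: Forming Groups.** Let $\mu$ be the law of a product of two independent $U[-1,1]$ variables. Its density is $\frac12\log(1/|x|)$ on $[-1,1]$. Given numbers $z_f$, say that $S$ *represents $w$ within $\eta$* if
$$\Bigl|\sum_{f\in S}z_f(f/N)^j-w\,0^j\Bigr|\le\eta\qquad(0\le j<r).$$

For $I\subseteq\{1,\dots,N-1\}$, draw $w$ and $(z_f)_{f\in I}$ independently from $\mu$. Let $\operatorname{fail}(I)$ be the probability that no subset of $I$ represents $w$ within $e^{-r}$.

Color $\{1,\dots,N-1\}$ independently and uniformly with $4P$ colors. For each color class $I$, Lemma 9 with $p=1/(4P)$ gives
$$\mathbb E\operatorname{fail}(I)\le\frac{4P\cdot4r^2}{N}=\frac1{200}.$$
By Markov's inequality and averaging, some coloring has at least $2P$ classes with $\operatorname{fail}(I)\le1/100$. Fix this coloring, and pair $2P$ such classes into $P$ disjoint *groups*. These groups do not depend on the source weights.

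Now fix $w\in[-1,1]$, and write
$$w=(w/2+\xi)+(w/2-\xi),\qquad \xi\sim U[-1/4,1/4].$$
Each summand has density at most two and is supported in $[-3/4,3/4]$, where the density of $\mu$ exceeds $1/7$. Each class of a group therefore fails to represent its summand with probability at most $14/100$. Thus, with probability at least $1/2$, the group has a subset representing $w$ within $2e^{-r}$.

**Step 2: Assigning Groups to Rows.** Fix a target head and one of its frequencies $\theta$. Its contribution to the kernel is $\operatorname{Re}(e^{\mathrm it\theta}Z)$, where $\|Z\|_{\max}\le1$. We have $\theta=\theta_{f_0}$ for a source index $f_0$ that is a multiple of $n_K/d_K$.

Place the groups at the source indices $f_0+f$, $1\le f<N$. By (9), different target frequencies use disjoint indices. Every query or key weight not selected below is pruned.

Row $a$ of $Z$ consists of $2d$ real numbers. To serve it, take the next unused group and keep only the query weights $\operatorname{Re}q_{f_0+f,a}$ in that group. For each $b$, the available contributions to the real and imaginary parts of $Z_{ab}$ are
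$$\operatorname{Re}q_{f_0+f,a}\operatorname{Re}k_{f_0+f,b}\qquad\text{and}\qquad-\operatorname{Re}q_{f_0+f,a}\operatorname{Im}k_{f_0+f,b}.$$
Each of these $2d$ sequences is i.i.d. with law $\mu$, and each is controlled by its own key masks.

For every number not yet represented, keep a representing subset if one exists. Continue with fresh groups until the row is complete, and then move to the next row.

For the analysis, append an unlimited supply of independent copies of a group. Let $P_a$ be the number of groups used by row $a$. Conditional on earlier rows, Step 1 and a union bound give $\Pr[P_a>j]\le2d\,2^{-j}$. Hence the conditional expectation of $2^{P_a/2}$ is at most $10d$, and
$$\Pr\Bigl[\sum_aP_a>P\Bigr]\le(10d)^d\,2^{-P/2}\le\frac{\delta}{Hd_K}.$$
There are $Hd_K/2$ pairs of a head and a target frequency. All are completed with probability at least $1-\delta/2$.

**Step 3: From Moments to Kernels.** For $|t|<T$, define the entire function
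$$\varphi(\zeta)=\exp\bigl(\mathrm it\theta e^{-\rho N\zeta/m}\bigr).$$
Then $\varphi(f/N)=e^{\mathrm it\theta_{f_0+f}}$. By (9), $|\varphi|\le e^{r/2}$ on $|\zeta|\le e$. Cauchy's estimate bounds its $j$-th Taylor coefficient by $e^{r/2-j}$.

Suppose $S$ represents $w$ within $2e^{-r}$. Splitting the Taylor series at degree $r$ gives
$$\Bigl|\sum_{f\in S}z_f\varphi(f/N)-w\varphi(0)\Bigr|\le4e^{-r/2}+2Ne^{-r/2}\le6e^{-r/4}.$$
Sum over real and imaginary parts and over the $d_K/2$ target frequencies. For every head and every $|t|<T$,
$$\|W_{\mathrm S}(t)-W_{\mathrm T}(t)\|_{\max}\le6d_Ke^{-r/4}.$$

**Step 4: Total Error.** Corresponding logits differ by at most $\Delta=6\alpha^2d\,d_Ke^{-r/4}$. For large $C_1$, we have $\Delta\le\epsilon/(8H\alpha)$. Corresponding attention probabilities have ratio in $[e^{-2\Delta},e^{2\Delta}]$, so the two attention distributions have $\ell_1$ distance at most $e^{2\Delta}-1\le4\Delta$.

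Apply Lemma 2 to the value and output projections of each head, with $\eta=\epsilon\delta/(2H\alpha)$. With probability at least $1-\delta/2$, all heads can be pruned so that $\|V_{\mathrm S}-V_{\mathrm T}\|\le\epsilon/(2H\alpha)$.

Since $\|V_{\mathrm T}\|\le1$, each head contributes output error at most
$$4\Delta\alpha+\alpha\|V_{\mathrm S}-V_{\mathrm T}\|\le\epsilon/H.$$
Summing over heads gives an $\epsilon$-ticket. The total failure probability is at most $\delta$. ∎
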